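# A Sharp Characterization of the Decay of Linear SVM Weights with the Order of Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection with Support Vector Machines (SVMs) treats a large weight as evidence that a variable is closely related to the target. Hardin, Tsamardinos and Aliferis showed that irrelevant variables get zero weight in the sample limit, but their theorem places no restriction on the other weights. In this paper we determine how much weight a remotely relevant variable can receive. The *order* of a variable is the size of the smallest feature subset within which it is not irrelevant. For every distribution of $N$ bounded features, the hinge-loss SVM with a fixed penalty puts total squared weight $O(\sqrt N/k)$ on the variables of order greater than $k$. In distributions faithful to a Bayesian Network, where the order counts colliders, the bound improves to $O(N/k^3)$. We construct distributions that attain both bounds up to constant factors. We also show, without any faithfulness assumption, that a filter keeping only the variables of order at most $k$ loses $O(\|\mathbf w\|_1/k)$ in hinge risk against any linear classifier $\mathbf w$.

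## 1. Introduction

A set of selected features is usually asked to do two things: to predict a target $Y$, and to indicate which variables bear on $Y$. A widely used way to obtain such a set is to train a linear SVM and discard the variables with small weights, as in Recursive Feature Elimination (Guyon et al., 2002).

Hardin et al. (2004) examined what these weights mean in the sample limit. They proved that a block of variables that is independent of the target and the remaining features, taken jointly, gets zero weight. They also showed that a weakly relevant variable can get a non-zero weight and a strongly relevant one a zero weight, and they found no causal interpretation for the selected set. Later studies reinforced this conclusion (Statnikov et al., 2006; Aliferis et al., 2010). Consistency has been proved for procedures that compare risks instead of weights (Nilsson et al., 2007; Dasgupta et al., 2019).

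In a highly interrelated domain there may be no independent block at all, and the zero-weight theorem is then silent. It leaves open *(a) whether a large weight certifies a close relation to the target, rather than merely some relation,* and *(b) whether the weights obey any law determined by the causal structure.*

We answer both questions. For the hinge loss with a fixed penalty, a weight of constant size certifies a relation to $Y$ that is visible among $O(\sqrt N)$ variables. In a Bayesian Network it certifies a connection to $Y$ through $O(N^{1/3})$ colliders. Both ranges, and both rates of decay beyond them, are optimal. To our knowledge, no bound on SVM weights in terms of either quantity was previously known.

## 2. Preliminaries: SVMs and the Order of Relevance

In this section we recall the sample limit SVM and grade the variables by how many features are needed to expose their relevance.

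### 2.1. Sample limit SVMs

Let $(\mathbf X,Y)$ take values in $[-1,1]^N\times\{-1,1\}$, with both labels having positive probability. Fix $C>0$ and $1\le p\le2$. Write $h_y(s):=[1-ys]_+^p$ and $L(\mathbf w,b):=E\,h_Y(\mathbf w\cdot\mathbf X+b)$. The case $p=1$ is the hinge loss.

**Sample limit soft-margin SVM.** Minimize:

$$F(\mathbf w,b):=|\mathbf w|^2+C\,L(\mathbf w,b).\tag{1}$$

A minimizer $(\boldsymbol\omega,\beta)$ exists. Its weight vector is unique and is the almost sure limit of the finite sample weight vectors (Hardin et al., 2004, Lemma 1). Comparison with $F(\mathbf 0,0)=C$ gives $|\boldsymbol\omega|^2\le C$ and $L(\boldsymbol\omega,\beta)\le1$.

We use two standard facts of convex analysis. First,

$$F(\mathbf w,b)\ge F(\boldsymbol\omega,\beta)+|\mathbf w-\boldsymbol\omega|^2\quad\text{for all }(\mathbf w,b).\tag{2}$$

Second, $(\boldsymbol\omega,\beta)$ is a minimizer if and only if some random subgradient $G\in\partial h_Y(\boldsymbol\omega\cdot\mathbf X+\beta)$ satisfies

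$$E\,G=0,\qquad 2\boldsymbol\omega=-C\,E(G\mathbf X).\tag{3}$$

For the hinge loss, $G=-\alpha Y$. Here $\alpha=1$ where the margin $Y(\boldsymbol\omega\cdot\mathbf X+\beta)$ is below 1, $\alpha=0$ where it is above 1, and $\alpha\in[0,1]$ where it equals 1.

### 2.2. The order of a variable

Let $I\subseteq S\subseteq\{1,\dots,N\}$. Following Hardin et al. (2004), we call $I$ *irrelevant within $S$* if $\mathbf X^I$ is independent of $(\mathbf X^{S\setminus I},Y)$. The *order* of $X^j$ is

$$d_j:=\min\{|S|:\ j\in S,\ \text{and } j\text{ lies in no set that is irrelevant within }S\},$$

with $\min\emptyset=\infty$. The variables of order 1 are those marginally dependent on $Y$. If $Y$ is the parity of $q$ independent fair bits, each bit has order $q$. The variables of infinite order are the irrelevant variables of the full problem. We study

$$T_k:=\sum_{j:\ d_j>k}(\omega^j)^2 .$$

The order is related to relevancy in the sense of Kohavi and John (1997). Sutera et al. (2018) define the *degree* $\deg_j$ as the least size of a set $S$ such that $X^j$ and $Y$ are dependent given $\mathbf X^S$.

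**Lemma 1.** *Always $d_j\le1+\deg_j$. Equality holds if all variables are two-valued and their joint distribution is strictly positive.*

Equality also holds in faithful distributions (Lemma 2). In general, however, the degree cannot control the weights. Take independent fair signs $X^1$ and $Y$, and let $X^2=2X^1+Y$, as in the two-coin example of Geiger and Heckerman (1993). Then $X^1$ has infinite degree. Yet for $p=1$ and $C\ge14$, condition (3) holds at $\boldsymbol\omega=(-2,1)$, $\beta=0$, with $\alpha=6/C$ when $X^1=Y$ and $\alpha=14/C$ otherwise. So $X^1$ gets the largest weight. Its order is 2. (Rescaling these features into $[-1,1]$ only changes $C$ and the scale of $\boldsymbol\omega$.)

## 3. Treatment of High-Order Variables in Arbitrary Distributions

In this section we show that variables of high order contribute little to any linear classifier, and so receive little weight from the SVM. Let $\mathbf w^{\le r}$ denote $\mathbf w$ with its coordinates of order greater than $r$ set to zero.

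**Theorem 1.** *There is an absolute constant $c$ such that the following hold for every distribution of $(\mathbf X,Y)$ and every integer $k\ge1$.*

*(a) For every $(\mathbf w,b)$ there are $r\in\{1,\dots,k\}$ and $b'\in\mathbf R$ such that*

$$L(\mathbf w^{\le r},b')\le L(\mathbf w,b)+c\left(\frac{\|\mathbf w\|_1}{k}\right)^p.$$

*(b) The SVM weights satisfy*

$$T_k\le c\,C\left(\frac{\|\boldsymbol\omega\|_1}{k}\right)^p\le c\,C\left(\frac{\sqrt{CN}}{k}\right)^p.$$

Letting $k\to\infty$ recovers the soft-margin theorem of Hardin et al. (2004) for $p\le2$.

Their proof averages out an independent block with Jensen's inequality. Here there is no such block: the high-order variables, taken together, may depend strongly on $Y$ and on the low-order variables. One could sparsify $\mathbf w$ to $k$ coordinates by Maurey's sampling argument (Pisier, 1981) and then average out whatever is irrelevant within that subset. For the hinge loss this costs $\|\mathbf w\|_1/\sqrt k$. When $\|\mathbf w\|_1$ is of order $\sqrt N$, that bound is uninformative for every $k\le N$.

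We instead cut the variables at order $r$ and compare the joint distribution with the product of the two marginals. The difference is a sum of signed measures, one for each interval of orders that crosses the cut. The measure belonging to an interval of length $n$ annihilates every function of fewer than $n$ variables. For a suitable $r$, this makes the contributions to the smoothed loss decrease geometrically.

These signed measures are Boolean cumulants (Speicher & Woroudi, 1997), known in the theory of weak dependence as centered moments (Saulis & Statulevičius, 1991). The smoothing step follows work on bounded independence (Kane et al., 2010; see also Diakonikolas et al., 2010). That work assumes that all small sets of variables are independent, which we do not.

## 4. Treatment of High-Order Variables in Bayesian Networks

In this section we show that the weights decay faster when the distribution has a graphical structure, and that the decay has a causal reading.

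Suppose that the distribution comes from a Bayesian Network, possibly with hidden nodes. Call two observed variables *linked* if they have a common ancestor, counting each node as its own ancestor. Let $e_j$ be the least number of links leading from $Y$ to $X^j$. If no node is hidden, $e_j-1$ is the least number of colliders on a walk from $Y$ to $X^j$. Parents and children of $Y$ have $e_j=1$, and the other parents of its children have $e_j\le2$.

**Lemma 2.** *For every $r\ge0$, the variables $Y$ and $\{X^j:e_j\le r\}$ are jointly independent of $\{X^j:e_j\ge r+2\}$. Moreover $e_j\le d_j$. If the distribution is faithful to the network, then $e_j=d_j=1+\deg_j$.*

Let $T_k^*:=\sum_{e_j>k}(\omega^j)^2$, so that $T_k^*=T_k$ under faithfulness. Let $\lambda_r$ be the largest eigenvalue of the covariance matrix of $\{X^j:e_j=r\}$, with $\lambda_r=0$ if that set is empty. We read $1/0$ as $\infty$.

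**Theorem 2.** *In every Bayesian Network, faithful or not, and for every $k\ge1$:*

*(a) For $1\le p\le2$,*

$$T_k^*\le\frac{p^2C^2}{4}\Big(\sum_{r=1}^k\lambda_r^{-1/2}\Big)^{-2}\le\frac{p^2C^2N}{4k^3}.$$

*(b) For $p=2$,*

$$T_k^*\le C\prod_{r=1}^k\Big(1+\frac{2}{\sqrt{C\lambda_r}}\Big)^{-1}.$$

The proof uses a martingale decomposition of the kind introduced by Gordin (1969). Part (b) is a nonlinear counterpart of the exponential decay of inverses of band matrices (Demko et al., 1984).

Applying the two theorems with $k=d_j-1$ and $k=e_j-1$ gives the meaning of a single weight.

**Corollary 1.** *Let $p=1$ and $|\omega^j|\ge\tau>0$. Then $d_j\le1+cC\|\boldsymbol\omega\|_1/\tau^2$. In a Bayesian Network, $e_j\le1+C\sqrt\lambda/(2\tau)$, where $\lambda$ is the largest eigenvalue of the covariance matrix of $\mathbf X$.*

Neither bound involves $N$ explicitly.

## 5. Sharpness, Filters, and Markov Blankets

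For the hinge loss, neither of the two rates can be improved.

**Theorem 3.** *Let $p=1$ and fix $C>0$. There is $c_C>0$ such that, whenever $1\le k\le c_CN$:*

*(a) some distribution with at most $N$ two-valued features has $T_k\ge c_C\min\{1,\sqrt N/k\}$;*

*(b) some distribution with at most $N$ features, faithful to a Bayesian Network without hidden nodes, has $T_k\ge c_C\min\{1,N/k^3\}$.*

**Corollary 2.** *For the hinge loss, fixed $C$, and $1\le k\le c_CN$, the worst case over distributions with at most $N$ features is as follows.*

| Distributions | Supremum of $T_k$ |
|---|---|
| All | $\Theta(\min\{1,\sqrt N/k\})$ |
| Faithful | $\Theta(\min\{1,N/k^3\})$ |

Tsamardinos and Aliferis (2003) showed that a notion of relevancy can solve the feature selection problem only relative to a learner and a performance metric. Theorem 1(a) gives a guarantee of this relative kind for linear classifiers. The filter $\{j:d_j\le k\}$ depends only on independence statements about $k+1$ variables at a time. In every distribution it retains a classifier whose hinge risk is within $c\|\mathbf w\|_1/k$ of that of $\mathbf w$. Since part (a) of Theorem 1 implies part (b), Theorem 3 also shows that the truncation bound is optimal.

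The results do not say that the SVM finds the Markov Blanket. Consider a chain $Y\to X^1\to\cdots\to X^N$ of nearly exact copies, with every feature but the last measured on a very small scale. Almost all of the weight goes to $X^N$. Thus the weights must decay with the number of colliders, but need not decay with the number of edges.

The soft margin is also essential. At the end of the Appendix we give a distribution with $2k$ features for which the hard-margin SVM puts half of its squared weight on variables of order greater than $k$.

## 6. Conclusions and Open Problems

We determined, up to constant factors, how much weight a hinge-loss SVM can put on variables whose relevance shows only in large groups. The zero weight of irrelevant variables is the limiting case of a law that holds in every distribution. Faithfulness shortens the range of the SVM from $\sqrt N$ to $N^{1/3}$.

Several questions remain. Our lower bounds concern $p=1$ and fixed $C$; we have not determined the optimal rates for $p>1$ or the optimal dependence on $C$. The order is defined through exact independence, and it would be useful to have a version based on the outcomes of finite sample tests. We also do not know which non-linear kernels obey comparable laws.

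## A. Proofs

We write $X^0:=Y$ and $d_0:=0$. The letter $c$ denotes absolute constants.

Call a non-empty set $U\subseteq\{0,\dots,N\}$ *indecomposable* if it has no partition into two non-empty, independent sets of variables. By repeated splitting, every set is a disjoint union of mutually independent indecomposable *blocks*.

**Lemma 3.** *The least size of an indecomposable set containing $0$ and $j$ is $d_j+1$. If $U$ is indecomposable and $i,j\in U$, then $d_j\le d_i+|U|-1$.*

*Proof.* If $S\cup\{0\}$ is indecomposable, no non-empty set is irrelevant within $S$. Conversely, suppose $j\in S$ lies in no set irrelevant within $S$. In a block decomposition of $S\cup\{0\}$, the union of the blocks not containing $0$ is irrelevant. So $j$ lies in the block of $0$. This proves the first claim.

The union of two intersecting indecomposable sets is indecomposable, since an independent partition would have to put both sets on the same side. For the second claim, assume $d_i<\infty$ and take the union of $U$ with a smallest indecomposable set containing $0$ and $i$. □

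**Proof of Lemma 1.** If $j$ lies in a set that is irrelevant within $S\cup\{j\}$, then $X^j$ and $Y$ are independent given $\mathbf X^S$ (Hardin et al., 2004, Lemma 3). Hence $d_j\le1+\deg_j$.

Geiger and Heckerman (1993, Theorems 11–13) proved the following for strictly positive binary distributions: if no independent partition separates two variables, then they are dependent given some subset of the others. Apply this to the marginal on an indecomposable set of size $d_j+1$ containing $0$ and $j$. It gives $\deg_j\le d_j-1$. □

### A.1. Arbitrary distributions

Fix $k$, and give $X^j$ the *level* $\min(d_j,k+1)$. Only $Y$ has level 0. By Lemma 3, the levels in an indecomposable set $U$ lie among at most $|U|$ consecutive integers.

For an interval of integers $J\subseteq[0,k+1]$, let $P_J$ be the joint law of the variables with level in $J$. If there are none, $P_J$ is the unit mass on a one-point space. A *composition* of $J$ is a partition into consecutive non-empty intervals $J_1,\dots,J_t$. Define the signed measure

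$$B_J:=\sum_{(J_1,\dots,J_t)}(-1)^{t-1}P_{J_1}\otimes\cdots\otimes P_{J_t},\tag{4}$$

where the sum is over all compositions. Its total variation is at most $2^{|J|-1}$.

**Lemma 4.** *(i) For $1\le r\le k$,*

$$P_{[0,k+1]}-P_{[0,r]}\otimes P_{[r+1,k+1]}=\sum_{0\le u\le r<v\le k+1}P_{[0,u-1]}\otimes B_{[u,v]}\otimes P_{[v+1,k+1]}.\tag{5}$$

*(ii) If $|J|\ge2$ and $g$ is a bounded measurable function of fewer than $|J|$ of the variables with level in $J$, then $\int g\,dB_J=0$.*

*Proof.* (i) Identify a composition with its set $D$ of breakpoints, and write $P^D$ and $B^D$ for the corresponding tensor products. By (4),

$$B^D=\sum_{D'\supseteq D}(-1)^{|D'\setminus D|}P^{D'}.$$

Summing over $D$ cancels every term with $D'\ne\emptyset$. So $P_J=\sum_DB^D$ for every $J$.

Apply this to $J=[0,k+1]$. The compositions with a break between $r$ and $r+1$ sum to $P_{[0,r]}\otimes P_{[r+1,k+1]}$. Grouping the others by the piece $[u,v]$ that contains $r$ and $r+1$ gives (5).

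(ii) Let $U$ be the set of variables on which $g$ depends, and decompose it into blocks. For each block take the smallest interval containing its levels. These intervals cover at most $|U|<|J|$ integers, so some $s\in J$ lies in none of them. Every block is then entirely below $s$ or entirely above $s$.

Since $|J|\ge2$, there is a possible breakpoint of $J$ adjacent to $s$. The variables of $U$ on its two sides are independent. Adding this breakpoint to a composition therefore leaves the marginal of $P^D$ on $U$ unchanged, and it reverses the sign in (4). So the terms cancel in pairs. □

**Lemma 5.** *For every $\delta>0$ and $y=\pm1$ there is a smooth function $\tilde h_y$ with*

$$\|\tilde h_y-h_y\|_\infty\le c\,\delta^p,\qquad\|\tilde h_y^{(n)}\|_\infty\le c\,\delta^{p-n}\quad(n\ge2).$$

*Proof.* Let $K$ be the probability density proportional to $(\sin(t/4)/t)^4$. It is even, its Fourier transform is supported in $[-1,1]$, and $K,K',K''$ are $O(t^{-4})$ at infinity. Put $K_\delta(t):=K(t/\delta)/\delta$ and $\tilde h_y:=h_y*K_\delta$.

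The second difference $\Delta_t(s):=h_y(s+t)+h_y(s-t)-2h_y(s)$ satisfies $0\le\Delta_t(s)\le2|t|^p$. Since $K_\delta''$ is even and has integral zero,

$$\tilde h_y(s)-h_y(s)=\tfrac12\int\Delta_t(s)K_\delta(t)\,dt,\qquad\tilde h_y''(s)=\tfrac12\int\Delta_t(s)K_\delta''(t)\,dt.$$

This gives the first bound and the case $n=2$.

The bounded function $\tilde h_y''$ has spectrum in $[-1/\delta,1/\delta]$. Bernstein's inequality says that $\|f'\|_\infty\le\|f\|_\infty/\delta$ for every such function $f$. Applying it repeatedly gives the remaining cases. □

**Proof of Theorem 1 part (a).** Assume $\mathbf w\ne\mathbf 0$ and put $\varepsilon:=2\|\mathbf w\|_1/k$. For an interval $J\subseteq[1,k+1]$, let $a(J)$ be the sum of $|w^j|$ over the features with level in $J$.

We first choose $r\in\{1,\dots,k\}$ such that

$$a(J)\le\varepsilon|J|\quad\text{for every interval }J\subseteq[1,k+1]\text{ containing }r.\tag{6}$$

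If there were no such $r$, the intervals with $a(J)>\varepsilon|J|$ would cover $[1,k]$. A minimal subcover contains no point more than twice. Summing over it would give $2\|\mathbf w\|_1>\varepsilon k$, which is false.

Next take $\delta:=4e\varepsilon$ in Lemma 5, and integrate $\tilde h_y(\mathbf w\cdot\mathbf x+b)$ against (5). Consider the term $J=[u,v]$ and let $n:=|J\setminus\{0\}|$. Then $n\ge2$, because $r\ge1$.

Fix the variables with level outside $J$. The integrand becomes $\tilde h_y(s+W)$, where $s$ is a constant and $W$ is the part of $\mathbf w\cdot\mathbf x$ with level in $J$. By (6), $|W|\le\varepsilon n$. Taylor's theorem gives

$$\Big|\tilde h_y(s+W)-\sum_{q=0}^{n-1}\tilde h_y^{(q)}(s)\frac{W^q}{q!}\Big|\le c\,\delta^{p-n}\frac{(\varepsilon n)^n}{n!}\le c\,\delta^p4^{-n}.$$

Expand the powers of $W$. Each resulting term involves at most $n-1$ features.

- If $0\notin J$, then $y$ has been fixed and $|J|=n$.
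- If $0\in J$, the term also involves $y$, and $|J|=n+1$.

In both cases the term involves fewer than $|J|$ variables, so it integrates to zero against $B_J$ by Lemma 4(ii). The total variation of $B_J$ is at most $2^n$. Hence the term $J$ of (5) contributes at most $c\,\delta^p2^{-n}$ in absolute value.

At most $n$ intervals in (5) have a given value of $n$, and $\sum n2^{-n}<\infty$. Summing, and then replacing $\tilde h_y$ by $h_y$, we obtain

$$\big|L(\mathbf w,b)-E\,h_Y(\mathbf w^{\le r}\cdot\mathbf X+O+b)\big|\le c\,\varepsilon^p.$$

Here $O$ has the law of $(\mathbf w-\mathbf w^{\le r})\cdot\mathbf X$ and is independent of $(\mathbf X,Y)$. By Jensen's inequality, the expectation on the left is at least $L(\mathbf w^{\le r},b+E\,O)$. □

**Proof of Theorem 1 part (b).** Apply part (a) to $(\boldsymbol\omega,\beta)$. We have $|\boldsymbol\omega^{\le r}|^2=|\boldsymbol\omega|^2-T_r$ and $|\boldsymbol\omega^{\le r}-\boldsymbol\omega|^2=T_r$. So (2) gives

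$$2T_k\le2T_r\le C\big(L(\boldsymbol\omega^{\le r},b')-L(\boldsymbol\omega,\beta)\big)\le c\,C(\|\boldsymbol\omega\|_1/k)^p.$$

Finally, $\|\boldsymbol\omega\|_1\le\sqrt N\,|\boldsymbol\omega|\le\sqrt{CN}$. □

### A.2. Bayesian Networks

**Proof of Lemma 2.** Two sets of variables with no link between them have disjoint sets of ancestors, so they are independent. This proves the first claim. It also shows that an indecomposable set is connected by links, so $e_j\le d_j$ by Lemma 3.

Now assume faithfulness and $e:=e_j<\infty$. Let $Y=v_0,\dots,v_e=X^j$ be a shortest chain of links, and put $S:=\{v_1,\dots,v_{e-1}\}$. No member of $S$ is an ancestor of another $v_i$, since the chain could then be shortened.

Join each consecutive pair by two directed paths from a common ancestor. In the concatenated walk, members of $S$ occur only at the junctions, each junction is a collider, and there are no other colliders. The walk therefore d-connects $Y$ and $X^j$ given $S$. By faithfulness, $\deg_j\le e_j-1$. Together with $e_j\le d_j\le1+\deg_j$, this gives equality. The case $e_j=\infty$ follows from the same two inequalities. □

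**Proof of Theorem 2.** Let $f:=\boldsymbol\omega\cdot\mathbf X+\beta$ and let $G$ be as in (3). For $r\ge0$, let $\mathcal A_r$ be the $\sigma$-field generated by $Y$ and $\{X^j:e_j\le r\}$. Let $\mathcal A_{-1}$ be trivial. Define

$$W_r:=\sum_{e_j=r}\omega^j(X^j-EX^j),\qquad O_r:=\sum_{e_j>r}\omega^j(X^j-EX^j),\qquad t_r:=\sum_{e_j=r}(\omega^j)^2,$$

$$M_r:=E(f\mid\mathcal A_r),\qquad V_r:=E(W_{r+1}\mid\mathcal A_r),\qquad G_r:=E(G\mid\mathcal A_r),\qquad g_r:=E(G_r-G_{r-1})^2.$$

By Lemma 2, for $r\ge0$ we have $E(O_r\mid\mathcal A_r)=V_r$ and $E(V_r\mid\mathcal A_{r-1})=0$. Since $f-O_r$ is $\mathcal A_r$-measurable, the first identity gives $O_r=(f-M_r)+V_r$. The second gives

$$|E(GV_r)|=|E((G_r-G_{r-1})V_r)|\le\sqrt{g_r\,EW_{r+1}^2}\le\sqrt{g_r\lambda_{r+1}t_{r+1}}.$$

By (3), $E(GO_r)=-2T_r^*/C$. Therefore

$$\frac{2T_r^*}{C}+E\big(G(f-M_r)\big)\le\sqrt{g_r\lambda_{r+1}t_{r+1}}.\tag{7}$$

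*(a)* The subgradient inequality and the conditional Jensen inequality give

$$E\big(G(f-M_r)\big)\ge E\,h_Y(f)-E\,h_Y(M_r)\ge0.$$

Assume $T_k^*>0$, since otherwise there is nothing to prove. For $0\le r<k$, inequality (7) shows that $\lambda_{r+1}>0$ and

$$\lambda_{r+1}^{-1/2}\le\frac C2\sqrt{g_r}\,\frac{\sqrt{t_{r+1}}}{T_r^*}\le\frac C2\sqrt{g_r}\,\Big(\frac1{T_{r+1}^*}-\frac1{T_r^*}\Big)^{1/2}.$$

The last step uses $t_{r+1}=T_r^*-T_{r+1}^*$. Sum over $r$ and apply the Cauchy–Schwarz inequality, noting that $\sum g_r\le EG^2$:

$$\sum_{r=1}^k\lambda_r^{-1/2}\le\frac C2\Big(\frac{EG^2}{T_k^*}\Big)^{1/2}.$$

For $p=1$ we have $|G|\le1$. For $p>1$ we have $|G|=p\,\xi^{p-1}$, where $\xi:=[1-Yf]_+$ satisfies $E\xi^p\le1$. Since $2p-2\le p$, in both cases $EG^2\le p^2$. This proves the first inequality.

For the second, $\lambda_r$ is at most the trace of the corresponding covariance matrix, so $\sum_r\lambda_r\le N$. By convexity, $\sum_{r=1}^k\lambda_r^{-1/2}\ge k(N/k)^{-1/2}$.

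*(b)* For $p=2$, the derivative $h_y'$ is non-decreasing and 2-Lipschitz. Also $E(h_Y'(M_r)(f-M_r))=0$. Hence

$$E\big(G(f-M_r)\big)=E\big((G-h_Y'(M_r))(f-M_r)\big)\ge\tfrac12E(G-h_Y'(M_r))^2\ge\tfrac12E(G-G_r)^2.$$

For $r\ge-1$ put $\Phi_r:=T_{r+1}^*+\frac C4E(G-G_r)^2$. For $r\ge0$,

$$\Phi_{r-1}-\Phi_r=t_{r+1}+\frac C4g_r\ge\sqrt{Cg_rt_{r+1}}.$$

So (7) gives

$$\Phi_r\le\frac C2\sqrt{g_r\lambda_{r+1}t_{r+1}}\le\frac{\sqrt{C\lambda_{r+1}}}{2}\,(\Phi_{r-1}-\Phi_r).$$

That is, $\Phi_r\le(1+2/\sqrt{C\lambda_{r+1}})^{-1}\Phi_{r-1}$. The claim follows because $T_k^*\le\Phi_{k-1}$ and $\Phi_{-1}=|\boldsymbol\omega|^2+CE\xi^2=F(\boldsymbol\omega,\beta)\le C$. □

### A.3. Lower bounds

It suffices to construct each example for some penalty $C_0\in[4,20]$, using at most $N':=\lfloor N/q\rfloor$ features, where $q:=\lceil20/C\rceil$. To see this, replace each feature by $q$ copies, each multiplied by $\sqrt{C_0/(Cq)}\le1$. Optimal weights are equal across copies. For a given score, the new objective with penalty $C$ is then $C/C_0$ times the old objective with penalty $C_0$. So the squared weight of each feature, summed over its copies, is multiplied by $C/C_0$. The independence relations used below are preserved by copying.

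**Proof of Theorem 3 part (a).** We construct a feature that is correlated with margin violations but is independent of every small set of other variables. The method is that of dual polynomials (Špalek, 2008) and bounded indistinguishability (Bogdanov et al., 2016).

*A sign that polynomials cannot detect.* Let $m$ be odd and let $Q_m$ be the Chebyshev polynomial of degree $m$. Thus $Q_m$ is odd, $|Q_m'(0)|=m$, and $|Q_m|\le1$ on $[-1,1]$. For integers $|i|\le3m$ set

$$\varphi(i):=(-1)^i\,\frac{\binom{6m}{3m+i}}{\binom{6m}{3m}}\left(\frac{Q_m(i/(3m))}{i/3}\right)^4,$$

and set $\varphi(i):=0$ otherwise. The last factor is a polynomial in $i$ of degree $4m-4$, with value 1 at $i=0$. So $\varphi$ is even, $\varphi(0)=1$, and $|\varphi(i)|\le81/i^4$ for $i\ne0$.

The alternating binomial sum annihilates polynomials of degree less than $6m$. Hence $\sum_i\varphi(i)\pi(i)=0$ for every polynomial $\pi$ of degree at most $2m$. The same is true of $\nu(i):=\varphi(i)-\varphi(i-1)$. In addition,

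$$\sum_{i\le0}\nu(i)=1,\qquad\nu(1-i)=-\nu(i),\qquad\sum_i(1+|i|)\,|\nu(i)|\le c.$$

Put $\gamma:=1/\sum_i|\nu(i)|$, so that $1/c\le\gamma\le1$. Let $H$ have the law $P(H=i)=\gamma|\nu(i)|$, and let $\zeta:=\operatorname{sgn}\nu(H)$. Then $|H|\le3m+1$ and

$$E(\zeta\,\pi(H))=0\ \ (\deg\pi\le2m),\qquad E(\zeta\mathbf 1_{H\le0})=\gamma,\qquad P(H\le0)=\tfrac12.\tag{8}$$

There is an absolute integer $\mu_0\ge1$ with $4E|H|\le\mu_0$ for every $m$.

*Parameters.* Let $m$ be the least odd integer that is at least $\max(k,\mu_0^2)$, and put

$$\mu:=\max\big(\mu_0,\lceil7m/\sqrt{N'}\,\rceil\big),\qquad\rho:=\lceil m/\mu^2\rceil,\qquad n:=10\rho^2\mu^2.$$

If $c_C$ is small enough, then $m\le N'/196$, and hence $\mu^2\le m$. It follows that

$$2\rho|H+\mu|\le10\rho m\le n\le40m^2/\mu^2<N'.$$

*The distribution.* Given $H$, let $\boldsymbol\eta$ be uniform among the vectors in $\{-1,1\}^n$ with coordinate sum $2\rho(H+\mu)$. Let $Y$ be an independent fair sign. The features are

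$$X^j:=Y\eta^j\quad(1\le j\le n),\qquad A:=sY\zeta,$$

where $s\in(0,1]$ is chosen below.

For $|S|\le2m$, the conditional probability given $H$ of any value of $\boldsymbol\eta^S$ is a polynomial in $H$ of degree at most $|S|$, by the formula for sampling without replacement. By (8), $\zeta$ is therefore a fair sign independent of $(\boldsymbol\eta^S,Y)$. So $A$ is independent of $(\mathbf X^S,Y)$, and its order exceeds $2m+1>k$.

*The SVM solution.* Put $\theta:=\mu+\frac12$ and $M:=E((H+\mu)\mathbf 1_{H\le0})$. Then $\mu/4\le M\le\mu/2$. Define

$$C_0:=\frac{5\mu^2}{\theta M}\in\Big[\frac{20}3,20\Big],\qquad s:=\frac1{\sqrt{2C_0\theta}},\qquad u:=\frac1{2\rho\theta},\qquad v:=\frac{C_0s\gamma}2.$$

Give each $X^j$ the weight $u$, give $A$ the weight $v$, and take offset 0. The margin equals

$$1+\frac{H-\frac12+\gamma\zeta/4}{\theta}.$$

It is below 1 when $H\le0$ and above 1 otherwise, so $\alpha=\mathbf 1_{H\le0}$. We have

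$$E(\alpha Y)=0,\qquad C_0E(\alpha YX^j)=\frac{2C_0\rho M}{n}=2u,\qquad C_0E(\alpha YA)=C_0s\gamma=2v.$$

By (3), this is the SVM solution. Therefore $T_k\ge v^2=C_0\gamma^2/(8\theta)$. By the choice of $\mu$, this is at least an absolute constant times $\min\{1,\sqrt{N'}/k\}$. □

**Proof of Theorem 3 part (b).** We first construct a network with hidden nodes, and then make it fully observed and faithful.

*The distribution.* Let $n:=2k$ and $K:=\lfloor N'/n\rfloor-1$. If $c_C$ is small enough, then $N'\ge2n$, and so $K\ge N'/(3n)$.

Let $Y,U_1,\dots,U_{n-1}$ be independent fair signs. Put $R:=\operatorname{sgn}\sum_tU_t$ and $\kappa:=E(RU_1)$. By Khinchin's inequality, $1/(2n)\le\kappa^2\le1$. Choose $\theta\in(0,1]$ such that

$$x:=\frac{K\theta^2\kappa^2}{4n}=\min\Big\{\frac12,\frac{K\kappa^2}{4n}\Big\}.$$

Define

$$V_0:=\frac{\theta\kappa}2Y,\qquad V_t:=\frac{n-t}{2n}U_t\quad(1\le t<n),\qquad V_n:=0.$$

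The features are $\sqrt{1-x}\,Y$, together with $K$ copies of $Z_t:=V_{t-1}-V_t$ for each $1\le t\le n$. All take values in $[-1,1]$.

The network has roots $U_0:=Y,U_1,\dots,U_{n-1}$. Each feature is a child of the roots that occur in its definition. No feature involves more than two consecutive roots, so the copies of $Z_t$ are exactly $t$ links from $Y$.

*The SVM solution.* Take $C_0=4$ and $\alpha:=(1+\theta YR)/2\in[0,1]$. Then $E(\alpha Y)=0$, $E\alpha=\frac12$, and

$$E(\alpha YV_t)=\frac{\theta\kappa(n-t)}{4n}\qquad(0\le t\le n).$$

Set $\boldsymbol\omega:=2E(\alpha Y\mathbf X)$. This gives the first feature the weight $\sqrt{1-x}$, and every copy of every $Z_t$ the weight $u:=\theta\kappa/(2n)$. The sum telescopes:

$$\boldsymbol\omega\cdot\mathbf X=(1-x)Y+KuV_0=Y.$$

With offset 0 the margin is identically 1, so $\alpha$ is admissible and (3) holds. Hence

$$T_k^*=Kku^2=\frac x2\ge\min\Big\{\frac14,\frac{N'}{384\,k^3}\Big\}.$$

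*Faithfulness.* Pass to the penalty $C$ by copying. Then make the roots observable by adding the features $\tau U_1,\dots,\tau U_{n-1}$, with $\tau>0$ small. The number of features is at most $q(K+1)n\le N$, and the copies of $Z_t$ are still $t$ links from $Y$.

Every node takes finitely many values, and at least two. For such a network, the conditional probability tables that give unfaithful distributions have Lebesgue measure zero (Meek, 1995). So an arbitrarily small change of the tables gives a faithful distribution. For it, $T_k=T_k^*$ by Lemma 2.

All of these problems have a minimizer in the compact set $|\mathbf w|^2\le C$, $|b|\le1+\sqrt{CN}$. As $\tau$ and the change of the tables tend to zero, their objectives converge uniformly on that set. By (2), their weight vectors converge to the one found above, extended by zeros. Thus some faithful distribution retains at least half of the lower bound. □

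**The hard margin.** In the last construction take $K=\theta=1$, and keep only the features $Z_1,\dots,Z_n$. Give each of them the weight $2/\kappa$, with offset 0. The margin is identically 1. The weight vector is a positive multiple of $E(\alpha Y\mathbf X)$, where $\alpha\ge0$ and $E(\alpha Y)=0$. These are the optimality conditions of the hard-margin SVM. By Lemma 2, $Z_t$ has order at least $t$. So at least half of the squared weight lies on variables of order greater than $k=n/2$.
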